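\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\TZ}{\mathbb{T}_{\bm Z}}
\newcommand{\AZ}{\mathcal{A}_{\bm Z}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\frac1m\sum_{k=1}^m}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of Exact Recovery for Weighted Riemannian Gradient Descent from Gaussian Magnitude Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval asks for a signal $\bm x\in\mC^n$ given $m$ intensities $y_k=|\bm a_k^*\bm x|^2$. Cai, Li and Li showed that truncated weighted Riemannian gradient descent (TWRGD), started from a truncated spectral estimate, solves this problem from $m=O(n)$ complex Gaussian measurements, with a contraction factor that tends to $0$ as the truncation parameters grow. We give a short proof of their theorem, including the initialization. The main observation is that, after projection to four dimensions, the truncation keeps every sample in a large ball, while each kept sample outside the ball contributes at most quadratically. One uniform law of large numbers then supplies all the probabilistic estimates, and we prove it from Bernstein's inequality and the volume bound for nets. The proof holds for all signals simultaneously and needs no relation among the three truncation parameters.
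\end{abstract}

\noindent\textbf{\textit{Key words---}} phase retrieval, weighted Riemannian gradient descent, truncation, uniform law of large numbers

\section{Introduction}
We consider the recovery of a nonzero vector $\bm x\in\mC^n$, up to a global phase, from the quadratic equations
\begin{equation}\label{eq:model}
y_k=|\bm a_k^*\bm x|^2,\qquad k=1,\dots,m,
\end{equation}
where the $\bm a_k$ are independent with law $\mathcal N(0,\bm I_n/2)+\imath\,\mathcal N(0,\bm I_n/2)$. This is the standard random model of phase retrieval, a problem that arises in imaging when a detector records only intensities.

The equations are linear in $\bm X=\bm x\bm x^*$. They read $\bm y=\mathcal A(\bm X)$, where $\mathcal A(\bm B)=(\bm a_k^*\bm B\bm a_k)_{k=1}^m$. PhaseLift \cite{CSV} solves this system by semidefinite programming. Among nonconvex methods, Wirtinger flow \cite{CLS} succeeds with $O(n\log n)$ samples, and Chen and Cand\`es \cite{CC} reached $O(n)$ by discarding atypical samples. Cai and Wei \cite{CW} combined truncation with Riemannian gradient descent on rank-one matrices. Cai, Li and Li \cite{CLL} then replaced the Frobenius metric by one in which $\mathcal A/\sqrt m$ is an isometry in expectation. They proved that the resulting algorithm, TWRGD, converges linearly with an arbitrarily small contraction factor.

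The only proof of that theorem known to us is the original one, which follows the plan of \cite{CW}. It proves a near isometry on tangent spaces through seven auxiliary lemmas, two of which are stated without proof as complex analogues of results in \cite{CW}. It treats the normal part of the error by a separate weak correlation estimate, which expands a quartic into five sums. Further estimates for the truncation, the retraction and the initialization are taken from \cite{CW,CC}. This suggests a question:
\begin{center}
\emph{Is one elementary concentration inequality enough for the whole analysis?}
\end{center}
We show that it is. Our contributions are as follows.
\begin{itemize}
\item \emph{One estimate for the gradient.} We compare the data-dependent truncation with a fixed ball in $\mC^4$. The comparison applies to tangent vectors and to the whole error $\bm X-\bm Z$ alike, so no weak correlation estimate is needed.
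\item \emph{One concentration lemma.} Lemma~\ref{lem:ulln} accepts discontinuous test functions, so the indicators need no individual treatment. It also covers the initialization. No result from the phase retrieval literature is assumed.
\item \emph{Recovery guarantee.} We obtain Theorems 3.2--3.4 of \cite{CLL} in full, for the same algorithm. In addition, one event serves all signals, the radius of local convergence is an absolute constant, and the contraction factor is an explicit function of the smallest truncation parameter.
\end{itemize}

Several ingredients have earlier sources. Diaconis and Freedman \cite{DF} showed that all one-dimensional projections of a large Gaussian sample are nearly Gaussian. Wasserstein versions are due to Montanari and Zhou \cite{MZ}, for projections of any fixed dimension, and to Bartl and Mendelson \cite{BM}. Lemma~\ref{lem:ulln} is a qualitative form of this known principle, which we prove with a net and the Moreau envelope \cite{Mo}. Replacing a discontinuous function by a regular one is a familiar route to uniform bounds \cite{CC,GS}. The reading of the truncation rules as bounds on a few linear forms comes from \cite{CC,CW}, and $\ell_1$ bounds like \eqref{eq:l1} go back to \cite{CSV}.

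Section~\ref{sec:alg} recalls the algorithm and states the theorems. Section~\ref{sec:lem} contains three lemmas, Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:con} concludes.

We write $\langle\bm B,\bm B'\rangle=\tr(\bm B\bm B')$ for Hermitian matrices, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. An event holds \emph{with high probability} if there are $C,c>0$, independent of $m$ and $n$, such that its probability is at least $1-e^{-cm}$ whenever $m\ge Cn$. The intersection of a fixed number of such events is again such an event.

\section{Weighted Riemannian Gradient Descent}\label{sec:alg}
This section describes the method of \cite{CLL} and states what we prove about it.

\subsection{The Truncated Algorithm}
Let $\bm Z=\bm z\bm z^*\ne\bm 0$ and $\bm u=\bm z/\|\bm z\|$. The tangent space to the rank-one matrices at $\bm Z$ is $\TZ=\{\bm z\bm w^*+\bm w\bm z^*:\bm w\in\mC^n\}$. The weighted inner product, with norm $\|\cdot\|_{\fo}\ge\|\cdot\|_F$, and the associated map into $\TZ$ are
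\[
\langle\bm B,\bm B'\rangle_{\fo}=\langle\bm B,\bm B'\rangle+\tr\bm B\,\tr\bm B',\qquad
\mathcal T_{\bm Z}(\bm G)=\bm u\bm u^*\bm G+\bm G\bm u\bm u^*-\tfrac32\bm u\bm u^*\bm G\bm u\bm u^*.
\]
Fix $\tau_0,\tau_1,\tau_2>0$ and write $\bar y=\|\bm y\|_1/m$. Let $\chi_k=\chi_k(\bm Z)$ equal $1$ if the three rules
\begin{equation}\label{eq:rules}
\begin{gathered}
\sqrt{y_k}\le\tau_0\sqrt{\bar y},\qquad |\bm a_k^*\bm z|\le\tau_1\|\bm z\|,\\
\big|y_k-|\bm a_k^*\bm z|^2\big|\le\frac{\tau_2}{m}\|\bm y-\mathcal A(\bm Z)\|_1\,\frac{|\bm a_k^*\bm z|+\sqrt{y_k}}{\|\bm z\|}
\end{gathered}
\end{equation}
hold, and $0$ otherwise. Put $\AZ(\bm B)=(\chi_k\,\bm a_k^*\bm B\bm a_k)_{k=1}^m$. One step of TWRGD is
\begin{equation}\label{eq:alg}
\begin{gathered}
\bm G_t=\avg\chi_k(\bm Z_t)\,(y_k-\bm a_k^*\bm Z_t\bm a_k)\,\bm a_k\bm a_k^*,\\
\bm\Gamma_t=\mathcal T_{\bm Z_t}(\bm G_t),\qquad
\bm Z_{t+1}=\mathcal H_1(\bm Z_t+\alpha_t\bm\Gamma_t),
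\end{gathered}
\end{equation}
where $\mathcal H_1$ keeps the leading term of the singular value decomposition.\footnote{In \cite{CLL} a factor $1/m$ is displayed both in the adjoint of $\AZ$ and in $\bm G_t$. The proof and the step size formula there use it once, as we do.} The step $\alpha_t$ may be constant, or it may be given by exact line search:
\begin{equation}\label{eq:ls}
\alpha_t=\frac{m\|\bm\Gamma_t\|_{\fo}^2}{\|\mathcal A_{\bm Z_t}(\bm\Gamma_t)\|^2}\qquad(\alpha_t=1\text{ if }\bm\Gamma_t=\bm 0).
\end{equation}
The truncated spectral initialization takes a leading unit eigenvector $\hat{\bm z}$ of the matrix $\bm Y$ below and rescales it:
\begin{equation}\label{eq:init}
\bm Y=\avg y_k\,\bm a_k\bm a_k^*\,\one_{\{y_k\le3\bar y\}},\qquad
\bm Z_0=\frac{n\|\bm y\|_1}{\sum_k\|\bm a_k\|^2}\,\hat{\bm z}\hat{\bm z}^*.
\end{equation}
Multiplying $\bm x$ and $\bm z$ by $s>0$ leaves $\chi_k$ and \eqref{eq:ls} unchanged, and multiplies the matrices in \eqref{eq:alg} and \eqref{eq:init} by $s^2$. The phase of $\bm x$ affects nothing. We use both facts to normalize.

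\subsection{Recovery Guarantee}
Write $e_t=\|\bm Z_t-\bm X\|_F/\|\bm X\|_F$, and set
\[
\tau=\min\{\tau_0,\tau_1,\tau_2\},\qquad \delta=\int_{\tau^2/16}^\infty s^5e^{-s}\,ds .
\]
Then $\delta$ decreases to $0$ as $\tau\to\infty$. \emph{From now on we assume that $\tau$ is so large that $\delta\le1/25$.}

\begin{thm}[Initialization]\label{thm:init}
For each $\epsilon_0\in(0,1)$ there are $c_1,c_2>0$ such that, if $m\ge c_1n$, then with probability at least $1-e^{-c_2m}$ the initialization \eqref{eq:init} satisfies $e_0\le\epsilon_0$ for all $\bm x\ne\bm 0$.
\end{thm}

\begin{thm}[Local Convergence]\label{thm:local}
There are $c_3,c_4>0$, depending only on $\tau_0,\tau_1,\tau_2$, such that, if $m\ge c_3n$, then with probability at least $1-e^{-c_4m}$ the following hold for all $\bm x\ne\bm 0$.
\begin{itemize}
\item[(i)] Whenever $\bm Z_t$ is positive semidefinite of rank one, $e_t\le1/9$ and $0<\alpha_t\le2$, the matrix $\bm Z_{t+1}$ is positive semidefinite of rank one and
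\begin{equation}\label{eq:onestep}
e_{t+1}\le\big(|1-\alpha_t|+2\delta+15e_t\big)\,e_t .
\end{equation}
\item[(ii)] Whenever $\bm Z_0$ is positive semidefinite of rank one, $e_0\le\epsilon_0\le1/22$, and each $\alpha_t$ equals $1$ or is given by \eqref{eq:ls},
\[
\|\bm Z_t-\bm X\|_F\le\nu^t\epsilon_0\|\bm X\|_F\quad\text{for all }t\ge0,\qquad \nu=4\delta+15\epsilon_0<1 .
\]
\end{itemize}
\end{thm}

Together these give the main theorem of \cite{CLL}.

\begin{thm}[Exact Recovery]\label{thm:main}
Put $\epsilon_0=\delta$ and $\nu=19\delta<1$. There are $c_5,c_6>0$, depending only on $\tau_0,\tau_1,\tau_2$, such that, if $m\ge c_5n$, the following holds with probability at least $1-e^{-c_6m}$. For all $\bm x\neq\bm 0$, TWRGD started from \eqref{eq:init}, with $\alpha_t=1$ or with exact line search, satisfies
\[
\|\bm Z_t-\bm X\|_F\le\nu^t\epsilon_0\|\bm X\|_F\quad\text{for all }t\ge0 .
\]
The factor $\nu$ decreases to $0$ as $\min\{\tau_0,\tau_1,\tau_2\}\to\infty$.
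\end{thm}
\begin{proof}
Apply Theorems~\ref{thm:init} and \ref{thm:local}(ii) with $\epsilon_0=\delta<1/22$.
\end{proof}

\section{Supporting Lemmas}\label{sec:lem}
We need some linear algebra and one concentration inequality.

\subsection{Inner Products and Projections}
In an orthonormal basis that begins with $\bm u$, split each matrix into blocks of sizes $1$ and $n-1$. Then $\TZ$ consists of the Hermitian matrices with zero lower right block. The map $\mathcal T_{\bm Z}$ deletes that block and halves the upper left entry. The first lemma records the two identities behind the choice of metric in \cite{CLL}. The second contains standard facts about the rank-one manifold; compare \cite{CW}.

\begin{lemma}\label{lem:metric}
Let $\bm B,\bm B',\bm G$ be Hermitian.
\begin{itemize}
\item[(a)] For a standard complex Gaussian vector $\bm\xi$, we have $\mE(\bm\xi^*\bm B\bm\xi)(\bm\xi^*\bm B'\bm\xi)=\langle\bm B,\bm B'\rangle_{\fo}$.
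\item[(b)] If $\bm B\in\TZ$, then $\langle\mathcal T_{\bm Z}(\bm G),\bm B\rangle_{\fo}=\langle\bm G,\bm B\rangle$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $|\xi_j|^2$ are independent exponential variables with mean and variance $1$. Diagonalizing $\bm B$ shows that $\bm\xi^*\bm B\bm\xi$ has mean $\tr\bm B$ and variance $\|\bm B\|_F^2$. Now polarize.

(b) Halving the entry $G_{11}$ subtracts $\frac12G_{11}B_{11}$ from $\langle\bm G,\bm B\rangle$, and the product of the traces adds it back.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $\bm Z=\bm z\bm z^*$ with $\|\bm z\|=1$.
\begin{itemize}
\item[(a)] Suppose $d=\|\bm X-\bm Z\|_F\le\frac12$ and $\bm x=s\bm z+\bm p$, with $s\ge0$ and $\bm p\perp\bm z$. Then $\bm X-\bm Z-\bm p\bm p^*\in\TZ$ and $\|\bm p\|\le\|\bm x-\bm z\|\le d$.
\item[(b)] Suppose $\bm B\in\TZ$ and $\|\bm B\|_F\le\frac12$. Then $\mathcal H_1(\bm Z+\bm B)$ is positive semidefinite of rank one, and $\|\mathcal H_1(\bm Z+\bm B)-(\bm Z+\bm B)\|_F\le\|\bm B\|_F^2$.
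\end{itemize}
\end{lemma}
\begin{proof}
(a) The three terms of $\bm X-\bm Z=(s^2-1)\bm z\bm z^*+s(\bm z\bm p^*+\bm p\bm z^*)+\bm p\bm p^*$ are orthogonal, and the first two are tangent. Hence $s^2\ge\frac12$, and
\[
d^2\ge(s^2-1)^2+2s^2\|\bm p\|^2\ge(s-1)^2+\|\bm p\|^2=\|\bm x-\bm z\|^2 .
\]

(b) In block form $\bm Z+\bm B=\left(\begin{smallmatrix}w&\bm q^*\\ \bm q&\bm 0\end{smallmatrix}\right)$, with $w\ge\frac12$ and $2\|\bm q\|^2\le\|\bm B\|_F^2$. Apart from zeros, its eigenvalues are the roots $\lambda_+\ge w$ and $\lambda_-\le0$ of $\lambda^2-w\lambda-\|\bm q\|^2$. Their sum is positive, so $\mathcal H_1$ keeps $\lambda_+$. The error is $|\lambda_-|=\|\bm q\|^2/\lambda_+\le\|\bm B\|_F^2$.
\end{proof}

\subsection{A Concentration Inequality}
We use two textbook facts \cite[Sections 2.8 and 4.2]{V}.
\begin{itemize}
\item \emph{Bernstein's inequality.} Let $\zeta$ be a real random variable with $\mE e^{s|\zeta|}<\infty$ for some $s>0$, and let $\eta>0$. The average of $m$ independent copies of $\zeta$ is within $\eta$ of $\mE\zeta$ with probability at least $1-2e^{-cm}$, where $c>0$ depends only on $\eta$ and the law of $\zeta$.
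\item \emph{Volume bound.} Every subset of a ball of radius $R$ in $\mathbb R^N$ contains a $\rho$-net of itself with at most $(1+2R/\rho)^N$ points.
\end{itemize}
Let $r=\min\{n,4\}$ and $\mathbb V=\{\bm V\in\mC^{n\times r}:\bm V^*\bm V=\bm I_r\}$. From now on $\bm\xi$ is a standard complex Gaussian vector in $\mC^r$, and $\mE$ integrates over $\bm\xi$ only. For fixed $\bm V\in\mathbb V$, the vectors $\bm V^*\bm a_k$ are independent copies of $\bm\xi$.

\begin{lemma}\label{lem:ulln}
Let $f$ be a scalar- or matrix-valued Borel function on $\mC^r$ that is continuous almost everywhere and satisfies $\|f(\bm v)\|_F\le L\|\bm v\|^2$ for some $L$. For every $\eta>0$, with high probability (the constants depending only on $f$ and $\eta$),
\[
\Big\|\avg f(\bm V^*\bm a_k)-\mE f(\bm\xi)\Big\|_F\le\eta\qquad\text{for all }\bm V\in\mathbb V .
\]
\end{lemma}
\begin{proof}
By passing to the real and imaginary parts of the entries, with both signs, it suffices to prove the upper bound for real $f$. For $M>2L$ define the lower semicontinuous function
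\[
F_M(\bm v)=\sup_{\bm v'}\big\{f(\bm v')-M\|\bm v'-\bm v\|^2\big\}.
\]
The expression in braces is at most $2L\|\bm v\|^2-(M-2L)\|\bm v'-\bm v\|^2$. So $f(\bm v)\le F_M(\bm v)\le2L\|\bm v\|^2$, and as $M\to\infty$ only points $\bm v'$ arbitrarily near $\bm v$ matter in the supremum. Thus $F_M\to f$ at each continuity point of $f$. By dominated convergence we can fix $M$ with $\mE F_M(\bm\xi)\le\mE f(\bm\xi)+\eta/3$.

Choose $\rho>0$ with $8M\rho^2=\eta/3$. Let $\mathcal N$ be a $\rho$-net of $\mathbb V$ in the Frobenius norm, and let $\mathcal N'$ be a $\frac12$-net of the unit sphere of $\mC^n$, with at most $(1+4/\rho)^{8n}$ and $5^{2n}$ points respectively. Let $\bm A$ be the matrix with rows $\bm a_k^*$. By Bernstein's inequality and a union bound, with high probability
\[
\avg F_M(\bm V_0^*\bm a_k)\le\mE f(\bm\xi)+\frac{2\eta}3\quad(\bm V_0\in\mathcal N),\qquad
\|\bm A\bm w\|^2\le2m\quad(\bm w\in\mathcal N').
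\]
Since $\|\bm A\|\le2\max_{\bm w\in\mathcal N'}\|\bm A\bm w\|$, we get $\|\bm A\|^2\le8m$. Given $\bm V\in\mathbb V$, pick $\bm V_0\in\mathcal N$ within distance $\rho$. The definition of $F_M$ gives
\[
\avg f(\bm V^*\bm a_k)\le\avg F_M(\bm V_0^*\bm a_k)+\frac Mm\|\bm A(\bm V-\bm V_0)\|_F^2\le\mE f(\bm\xi)+\eta .\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}
Section~\ref{sec:key} proves the one estimate that we need for the truncated operator. Sections~\ref{sec:pl} and \ref{sec:pi} prove Theorems~\ref{thm:local} and \ref{thm:init}.

\subsection{Key Ingredient}\label{sec:key}
\begin{pro}[Near Isometry on Tangent Vectors and the Error]\label{pro:key}
With high probability (the constants depending only on $\tau_0,\tau_1,\tau_2$), the following holds for all nonzero $\bm X=\bm x\bm x^*$ and $\bm Z=\bm z\bm z^*$ with $\|\bm X-\bm Z\|_F\le\frac12\|\bm Z\|_F$:
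\begin{equation}\label{eq:key}
\Big|\frac1m\langle\AZ(\bm B),\AZ(\bm B')\rangle-\langle\bm B,\bm B'\rangle_{\fo}\Big|\le\delta\|\bm B\|_F\|\bm B'\|_F
\quad\text{for all }\bm B,\bm B'\in\TZ\cup\{\bm X-\bm Z\}.
\end{equation}
\end{pro}
\begin{proof}
Put $R=\tau/4$, $K=2(\tau_0+\tau_1)$ and $\eta=\delta/6$. When $r=4$, the density of $\|\bm\xi\|^2$ is $s^3e^{-s}/6$, and dropping coordinates only decreases $\|\bm\xi\|$. Hence
\begin{equation}\label{eq:tail}
\mE\|\bm\xi\|^4\one_{\{\|\bm\xi\|>R\}}\le\eta .
\end{equation}
We work on the event of Lemma~\ref{lem:ulln}, with accuracy $\eta$, for the four functions
\begin{align*}
f_1(\bm v)&=|v_1|^2,& f_3(\bm v)&=(\bm v\bm v^*\otimes\bm v\bm v^*)\,\one_{\{\|\bm v\|\le R\}},\\
f_2(\bm v)&=(|v_1|^2-|v_2|^2)_+,& f_4(\bm v)&=\min\{\|\bm v\|^4,K^2\|\bm v\|^2\}\,\one_{\{\|\bm v\|>R\}},
\end{align*}
where $v_2=0$ if $n=1$. The rest of the proof is deterministic. Normalize so that $\|\bm z\|=1$ and $\bm z^*\bm x\ge0$. Write $\bm D=\bm X-\bm Z$ and $d=\|\bm D\|_F\le\frac12$, so that $\|\bm x\|^2=\|\bm X\|_F\le\frac32$.

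\paragraph{The thresholds.} We claim that
\begin{equation}\label{eq:l1}
\tfrac12\|\bm x\|^2\le\bar y\le\tfrac32\|\bm x\|^2,\qquad \tfrac1m\|\mathcal A(\bm D)\|_1\ge d/4 .
\end{equation}
For the first statement use $f_1$, with $\bm x/\|\bm x\|$ as the first column of $\bm V$. For the second, note that $\bm D$ has rank at most two, so $\|\bm D\|\ge d/\sqrt2$. Let the columns of $\bm V$ be eigenvectors of $\bm D$ for its $r$ eigenvalues of largest modulus, in decreasing order of modulus. Then $|\bm a_k^*\bm D\bm a_k|\ge\|\bm D\|f_2(\bm V^*\bm a_k)$. The difference of two independent unit exponentials has density $e^{-|s|}/2$, so $\mE f_2(\bm\xi)\ge\frac12$. Finally $(\frac12-\eta)/\sqrt2\ge\frac14$.

\paragraph{The truncation.} Each tangent matrix has the form $\bm z\bm w^*+\bm w\bm z^*$ with $\bm z^*\bm w$ real, since adding an imaginary multiple of $\bm z$ to $\bm w$ changes nothing. Its squared Frobenius norm is then $2\|\bm w\|^2+2(\bm z^*\bm w)^2\ge\|\bm w\|^2$. Now choose $\bm V\in\mathbb V$ whose range contains $\bm x$, $\bm z$ and the vectors $\bm w$ of whichever of $\bm B,\bm B'$ are tangent. Put $\bm b_k=\bm V^*\bm a_k$. We claim that
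\begin{align}
\|\bm b_k\|\le R&\ \Longrightarrow\ \chi_k=1,\label{eq:in}\\
\chi_k=1&\ \Longrightarrow\ |\bm a_k^*\bm B\bm a_k|\le K\|\bm b_k\|\,\|\bm B\|_F,\ \text{ and likewise for }\bm B'.\label{eq:out}
\end{align}
Both rest on factoring a difference of squares. By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:factor}
|\bm a_k^*\bm D\bm a_k|=\big|y_k-|\bm a_k^*\bm z|^2\big|
\le\big(\sqrt{y_k}+|\bm a_k^*\bm z|\big)\,|\bm a_k^*(\bm x-\bm z)|
\le\big(\sqrt{y_k}+|\bm a_k^*\bm z|\big)\,\|\bm b_k\|\,d .
\end{equation}

Suppose $\|\bm b_k\|\le R$. Then $\sqrt{y_k}\le R\|\bm x\|\le\tau_0\sqrt{\bar y}$ and $|\bm a_k^*\bm z|\le R\le\tau_1$, which are the first two rules in \eqref{eq:rules}. The third follows from \eqref{eq:factor}, because $Rd\le\frac{\tau_2}m\|\mathcal A(\bm D)\|_1$ by \eqref{eq:l1}. This proves \eqref{eq:in}.

Suppose $\chi_k=1$. Then $\sqrt{y_k}\le\frac32\tau_0$ and $|\bm a_k^*\bm z|\le\tau_1$. For $\bm B=\bm D$, \eqref{eq:out} follows from \eqref{eq:factor}. For tangent $\bm B$, it follows from $|\bm a_k^*\bm B\bm a_k|\le2|\bm a_k^*\bm z||\bm a_k^*\bm w|\le2\tau_1\|\bm b_k\|\|\bm B\|_F$.

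\paragraph{Comparison with the ball.} The ranges of $\bm B$ and $\bm B'$ lie in that of $\bm V$. So passing to $\bm C=\bm V^*\bm B\bm V$ and $\bm C'=\bm V^*\bm B'\bm V$ preserves traces, norms and inner products. Put
\[
P(\bm v)=(\bm v^*\bm C\bm v)(\bm v^*\bm C'\bm v),\qquad \sigma=\|\bm B\|_F\|\bm B'\|_F=\|\bm C\otimes\bm C'\|_F .
\]
By Lemma~\ref{lem:metric}(a), the left side of \eqref{eq:key} is $|\frac1m\sum_k\chi_kP(\bm b_k)-\mE P(\bm\xi)|$. Let $P_R(\bm v)=P(\bm v)\one_{\{\|\bm v\|\le R\}}=\langle\bm C\otimes\bm C',f_3(\bm v)\rangle$. From \eqref{eq:in}, \eqref{eq:out} and $|P(\bm v)|\le\sigma\|\bm v\|^4$ we get
\[
|\chi_kP(\bm b_k)-P_R(\bm b_k)|\le\sigma f_4(\bm b_k).
\]
The left side of \eqref{eq:key} is therefore at most
\[
\frac\sigma m\sum_{k=1}^mf_4(\bm b_k)+\Big|\avg P_R(\bm b_k)-\mE P_R(\bm\xi)\Big|+\mE|P(\bm\xi)-P_R(\bm\xi)| .
\]
The first term is at most $2\eta\sigma$, by the event for $f_4$ and \eqref{eq:tail}. The second is at most $\eta\sigma$, by the event for $f_3$. The third is at most $\eta\sigma$, by \eqref{eq:tail}. Since $4\eta\le\delta$, this proves \eqref{eq:key}.
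\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:pl}
\begin{proof}
We work on the event of Proposition~\ref{pro:key}.

(i) Drop the index $t$ from $\bm Z_t,\bm G_t,\bm\Gamma_t,\alpha_t$, and normalize so that $\|\bm z\|=1$ and $\bm z^*\bm x\ge0$. With $\bm D=\bm X-\bm Z$, we have
\[
d:=\|\bm D\|_F\le\frac{e_t}{1-e_t}\le\frac98e_t\le\frac18 .
\]
We first show that $\bm\Gamma$ is close to $\bm D$. Take $\bm p$ from Lemma~\ref{lem:geom}(a), so that $\bm E=\bm\Gamma-\bm D+\bm p\bm p^*$ lies in $\TZ$. By Lemma~\ref{lem:metric}(b),
$\langle\bm\Gamma,\bm E\rangle_{\fo}=\langle\bm G,\bm E\rangle=\frac1m\langle\AZ(\bm D),\AZ(\bm E)\rangle$.
Since $\langle\bm p\bm p^*,\bm E\rangle=0$, estimate \eqref{eq:key} for the pair $\bm D,\bm E$ gives
\[
\|\bm E\|_{\fo}^2=\langle\bm\Gamma-\bm D,\bm E\rangle_{\fo}+\|\bm p\|^2\tr\bm E\le(\delta d+d^2)\|\bm E\|_{\fo} .
\]
Hence
\[
\|\bm\Gamma-\bm D\|_F\le\|\bm E\|_{\fo}+\|\bm p\|^2\le(\delta+2d)\,d .
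\]
In particular $\|\alpha\bm\Gamma\|_F\le3d\le\frac12$. By Lemma~\ref{lem:geom}(b), $\bm Z_{t+1}$ is positive semidefinite of rank one, and
\[
\|\bm Z_{t+1}-\bm X\|_F\le\|\alpha\bm\Gamma-\bm D\|_F+9d^2\le\big(|1-\alpha|+2\delta+13d\big)\,d .
\]
Divide by $\|\bm X\|_F$ and use $13d\le15e_t$ to obtain \eqref{eq:onestep}.

(ii) Suppose $\bm Z_t$ is positive semidefinite of rank one and $e_t\le\epsilon_0$. By \eqref{eq:key} with $\bm B=\bm B'=\bm\Gamma_t$, the step \eqref{eq:ls} lies between $1/(1+\delta)$ and $1/(1-\delta)$. So $|1-\alpha_t|\le2\delta$ for either choice of step, and (i) gives $e_{t+1}\le\nu e_t$. Since $\nu\le\frac4{25}+\frac{15}{22}<1$, the claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}\label{sec:pi}
\begin{proof}
Let $0<\eta\le\frac13$. The constants in $O(\cdot)$ below are absolute. We work on the event of Lemma~\ref{lem:ulln}, with accuracy $\eta$, for $f_1$ and
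\[
f_5(\bm v)=|v_1|^2\,\bm v\bm v^*\,\one_{\{|v_1|^2\le3\}},\qquad
f_6(\bm v)=4\|\bm v\|^2\,\one_{\{||v_1|^2-3|\le3\eta\}} .
\]
The coordinates of $\bm\xi$ are independent, with uniform phases and unit exponential squared moduli. Hence $\mE f_6(\bm\xi)=O(\eta)$ and $\mE f_5(\bm\xi)=\operatorname{diag}(\beta_1,0,\dots,0)+\beta_2\bm I_r$, where
\[
\beta_2=\int_0^3se^{-s}\,ds,\qquad \beta_1=\int_0^3(s^2-s)e^{-s}\,ds=1-13e^{-3}>\tfrac13 .
\]

Normalize so that $\|\bm x\|=1$. Apply the event for $f_1$ with first column $\bm x$, and then with each coordinate vector. This shows that $\bar y$ and $\frac1{mn}\sum_k\|\bm a_k\|^2$ lie in $[1-\eta,1+\eta]$. Thus $\bm Z_0=(1+O(\eta))\hat{\bm z}\hat{\bm z}^*$.

Choose $\bm V\in\mathbb V$ with first column $\bm x$ and with $\hat{\bm z}$ in its range. The indicators of $y_k\le3\bar y$ and $y_k\le3$ can differ only if $|y_k-3|\le3\eta$, and then $y_k\le4$. Therefore
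\[
\Big\|\bm V^*\bm Y\bm V-\avg f_5(\bm V^*\bm a_k)\Big\|_F\le\avg f_6(\bm V^*\bm a_k)=O(\eta),
\]
and so $\|\bm V^*\bm Y\bm V-\mE f_5(\bm\xi)\|_F=O(\eta)$. As $\hat{\bm z}$ is a leading eigenvector,
\[
0\le\hat{\bm z}^*\bm Y\hat{\bm z}-\bm x^*\bm Y\bm x=\beta_1\big(|\bm x^*\hat{\bm z}|^2-1\big)+O(\eta).
\]
It follows that $\|\hat{\bm z}\hat{\bm z}^*-\bm X\|_F^2=2(1-|\bm x^*\hat{\bm z}|^2)=O(\eta)$. Hence $e_0=O(\sqrt\eta)$, which is at most $\epsilon_0$ for small enough $\eta$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have derived the exact recovery guarantee for TWRGD by applying one uniform law of large numbers to six fixed functions on $\mC^r$, $r\le4$. The truncation rules enter only through \eqref{eq:in} and \eqref{eq:out}, so the proof covers any other rule with these two properties.

As in the theorems of \cite{CLL}, the ratio $m/n$ must exceed an unspecified constant that depends on the truncation parameters. The intermediate propositions of \cite{CLL} record how this ratio depends on their accuracy parameter, whereas our use of dominated convergence does not. It would be interesting to determine the best contraction factor as a function of $m/n$.

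\begin{thebibliography}{99}
\bibitem{BM} D.~Bartl and S.~Mendelson. Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.
\bibitem{CLL} J.-F.~Cai, H.~Li and J.~Li. Weighted Riemannian optimization for solving quadratic equations from Gaussian magnitude measurements. arXiv:2604.13678, 2026.
\bibitem{CW} J.-F.~Cai and K.~Wei. Solving systems of phaseless equations via Riemannian optimization with optimal sampling complexity. arXiv:1809.02773.
\bibitem{CLS} E.~J.~Cand\`es, X.~Li and M.~Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61 (2015), 1985--2007.
\bibitem{CSV} E.~J.~Cand\`es, T.~Strohmer and V.~Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66 (2013), 1241--1274.
\bibitem{CC} Y.~Chen and E.~J.~Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.} 70 (2017), 822--883.
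\bibitem{DF} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12 (1984), 793--815.
\bibitem{GS} M.~Genzel and A.~Stollenwerk. A unified approach to uniform signal recovery from non-linear observations. arXiv:2009.09185.
\bibitem{MZ} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem{Mo} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965), 273--299.
\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
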